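# Influence Functions and Estimating Equations in Semi-Supervised Learning: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawakita (2014) determined the form of the influence function of any regular and asymptotically linear semi-supervised estimator, allowing the model of $p(y|x)$ to be wrong. He then recovered a weighted estimating equation from a given influence function. We give simpler proofs of both results, under standard smoothness and moment conditions and with comparable sample sizes. For the first, we compute only the mean of the limit distribution. No central limit theorem, likelihood expansion, lemma of Le Cam or tangent space is needed. For the second, two sample means serve as the nuisance estimators. The second result requires a range condition, which is implied by the full-rank condition used tacitly in the original proof. An example shows that it cannot simply be omitted.

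## 1 Semi-Supervised Learning

We observe two independent samples,

$$z_i=(x_i,y_i)\sim p(x,y)\quad(i=1,\dots,n),\qquad x'_j\sim p(x)\quad(j=1,\dots,n'),$$

each of them i.i.d., where $n/n'\to r\in(0,\infty)$. A working model $p(y|x;\alpha)$, $\alpha\in\mathbb R^d$, is fitted through an estimating function $u(z;\alpha)\in\mathbb R^d$. A second model $g(x;\eta)$, $\eta\in\mathbb R^{d'}$, is used to weight the labeled data. Neither model has to be correct.

## 2 Notations

We write $P$ and $E$ for probability and expectation under $p$, and $Z=(X,Y)$ for a generic observation. The two sample means are

$$\langle v\rangle:=\frac1n\sum_{i=1}^n v(z_i),\qquad \langle v\rangle':=\frac1{n'}\sum_{j=1}^{n'}v(x'_j).$$

Let $\dot u(z;\alpha):=\partial u(z;\alpha)/\partial\alpha^T$ and $s(x;\eta):=\partial\log g(x;\eta)/\partial\eta$. An omitted parameter is understood to be the target $\alpha_0$ or a fixed point $\eta_0$. We put

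$$J:=-E[\dot u],\qquad A:=J^{-1}E[us^T],\qquad w(x;\eta,\eta'):=\frac{g(x;\eta')}{g(x;\eta)}.$$

IF stands for influence function, RAL for regular and asymptotically linear, and LDGP for local data generating process. Kawakita (2014) is cited as [K].

## 3 Background

The DRESS estimators (Kawakita and Kanamori, 2013; Kawakita and Takeuchi, 2014) weight the supervised estimating equation by an estimated density ratio. The main result of [K] says that equations of this type are universal. It has two parts.

- Every RAL estimator has an IF of one explicit form ([K, Theorem 6]; Theorem 1 below).
- Such an IF is produced by a DRESS type equation ([K, Theorem 13]; Theorem 2 below, where the rank requirement is made explicit).

The first part is a two-sample case of the classical principle that the IF of a regular estimator is a gradient of its target (Newey, 1990; van der Vaart, 1991; Tsiatis, 2006, Theorem 3.2). Its missing-data counterpart is due to Robins, Rotnitzky and Zhao (1994). Xu, Witten and Shojaie (2025) develop efficiency theory for the two-sample setting.

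We know two proofs of the principle. One is followed in [K]. The other, shorter one uses Le Cam's third lemma (see van der Vaart, 1998, Chapters 6 and 25). Both identify the whole limit distribution under a perturbation of $p$. Our observation is that its mean suffices, and that finding the mean requires no Gaussian approximation.

| Task | [K] | Third-lemma proof | This paper |
|---|---|---|---|
| Control the perturbed law | log-likelihood expansion, central limit theorem, Le Cam's first lemma | local asymptotic normality | Cauchy–Schwarz |
| Find the shift of the estimator | central limit theorem under the LDGP | joint central limit theorem, third lemma | one mean and one variance |
| Identify the IF | separate marginal and conditional directions | density of scores | indicator functions |

The ingredients are not ours. The splitting (4) below is the one used by Tsiatis and in [K]. Transferring negligible terms through the second moment of a likelihood ratio is a standard device (see, e.g., Perry et al., 2018). Ichimura and Newey (2022) also test regularity only along mixtures. We have not found the resulting proof in the literature.

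For the second part, [K] characterizes nuisance IFs, constructs estimating functions for them, and proves a decomposition theorem (Theorem 7, Lemmas 8–11 and Theorem 12 there). We replace this development by the explicit choice (10).

### 3.1 Problem formulation

**Assumption 1.** On an open ball about $\alpha_0$, the function $u(z;\cdot)$ is $C^1$ and $\|\dot u(z;\alpha)\|\le K(z)$ with $E[K]<\infty$. Moreover, $E[u]=0$, $E|u|^2<\infty$, and $J$ is nonsingular.

Assumption 1, like Assumption 2 below, states usual conditions for Taylor expansions that [K] performs without listing integrability conditions. For a density $q$, the target $\alpha(q)$ is the root of $E_q[u(Z;\alpha)]=0$. If there are several roots, we take the one nearest to $\alpha_0$.

An estimator $\hat\alpha$ is *asymptotically linear* with IF $(\phi_1,\phi_2)$ if $\phi_1(z)$ and $\phi_2(x)$ are centered and square integrable, and

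$$\sqrt n(\hat\alpha-\alpha_0)=S_n+R_n,\qquad S_n:=\sqrt n\langle\phi_1\rangle+\sqrt{n'}\langle\phi_2\rangle',\qquad R_n=o_P(1).\tag{1}$$

The problem is to find which pairs $(\phi_1,\phi_2)$ belong to regular estimators, and to build an estimating equation for a given pair.

### 3.2 Class of all influence functions

**Definition 1** ([K]). A sequence of densities $p_n(x,y)$ is an *LDGP* if

$$\delta_n:=\sqrt n\left(\frac{p_n(x)}{p(x)}-1\right),\qquad \gamma_n:=\sqrt n\left(\frac{p_n(y|x)}{p(y|x)}-1\right)$$

converge. We write $P_n$ and $E_n$ when both samples come from $p_n$. The estimator $\hat\alpha$ is *regular* if $\sqrt n(\hat\alpha-\alpha(p_n))$ has the same limit distribution $\Lambda$ under every LDGP.

The mode of convergence is left open in [K]. The proof of Theorem 1 uses only LDGPs for which $\delta_n$ and $\gamma_n$ are bounded and converge uniformly, so this choice does not affect the theorem.

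We recall an elementary fact.

**(M)** *If $V_n$ converges in distribution to $\Lambda$ and the second moments of $V_n$ are at most $C$, then the means of $V_n$ converge to the mean of $\Lambda$.*

To see this, clip each coordinate to $[-c,c]$. The clipped means converge. Clipping changes each mean by at most $C/c$, and by Fatou's lemma this bound also holds for $\Lambda$.

**Theorem 1.** *Under Assumption 1, the IF of every RAL estimator satisfies*

$$\phi_1(x,y)=J^{-1}u(x,y;\alpha_0)-\frac1{\sqrt r}\phi_2(x)\qquad p\text{-almost surely.}\tag{2}$$

*Proof.* Let $D:=\phi_1+\phi_2/\sqrt r-J^{-1}u$, so that $E[D]=0$. Fix a measurable set $B$ of pairs $(x,y)$. For $n\ge2$, put

$$h:=1_B-P(Z\in B),\qquad p_n:=(1+h/\sqrt n)\,p.\tag{3}$$

This is an LDGP: with $\bar h:=E[h|X]$, we have $\delta_n=\bar h$ and $\gamma_n=(h-\bar h)/(1+\bar h/\sqrt n)$. We examine the three terms of

$$\sqrt n(\hat\alpha-\alpha(p_n))=S_n+R_n-\sqrt n(\alpha(p_n)-\alpha_0).\tag{4}$$

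*The target.* The map $(\alpha,t)\mapsto E[(1+th)u(Z;\alpha)]$ is $C^1$ and vanishes at $(\alpha_0,0)$. Its partial derivatives there are $-J$ and $E[hu]$. The implicit function theorem gives

$$\sqrt n(\alpha(p_n)-\alpha_0)\to b:=J^{-1}E[hu].\tag{5}$$

*The remainder.* Give the unlabeled points their unobserved labels. The likelihood ratio $L_n$ of $P_n$ to $P$ is then a product of $n+n'$ independent copies of $1+h/\sqrt n$. Since $E[h]=0$ and $|h|\le1$, we have $E[L_n^2]\le(1+1/n)^{n+n'}\le e^{1+n'/n}$. By Cauchy–Schwarz, for every $\epsilon>0$,

$$P_n(|R_n|>\epsilon)^2\le E[L_n^2]\;P(|R_n|>\epsilon)\to0.\tag{6}$$

*The linear term.* Directly from (3), independence and $p_n\le2p$,

$$E_n[S_n]=E\big[h\big(\phi_1+\sqrt{n'/n}\,\phi_2\big)\big],\qquad E_n|S_n-E_nS_n|^2\le2E|\phi_1|^2+2E|\phi_2|^2.$$

By regularity and (4)–(6), $S_n-b$ converges in distribution to $\Lambda$ under $P_n$. Its second moments are bounded, so (M) gives

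$$\text{mean of }\Lambda=\lim_n E_n[S_n]-b=E[hD]=E[1_BD].$$

The left side does not depend on $B$, and the right side is zero for $B=\emptyset$. Hence $E[1_BD]=0$ for all $B$, that is, $D=0$ almost surely. $\square$

The continuity of the covariances of $\phi_1$ and $\phi_2$ in $p$, assumed in [K], was not needed. Smoothness of $u$ entered only through (5).

The same theorem applies to an estimating function $u_\eta(x;\eta)$ satisfying Assumption 1. The right side of (2) then depends on $x$ alone, which gives [K, Theorem 7].

### 3.3 Decomposition of influence function

With $a:=\phi_2/\sqrt r$, Eq. (2) reads

$$(\phi_1,\phi_2)=(J^{-1}u,\,0)+(-a,\,\sqrt r\,a).\tag{7}$$

The first term is the IF of the supervised estimator $\hat\alpha_{\rm sup}$, a consistent root of $\langle u(\cdot;\alpha)\rangle=0$ (Lemma 1 below with all weights equal to one). Therefore, for any centered square integrable $a(x)$, the pair (7) is the IF of

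$$\hat\alpha_{\rm sup}+\langle a\rangle'-\langle a\rangle.\tag{8}$$

This is the difference correction of survey sampling (Cassel, Särndal and Wretman, 1976), which also underlies prediction-powered inference (Angelopoulos et al., 2023).

For completeness we prove the classical converse of Theorem 1, which applies in particular to (8). Neither main theorem depends on it.

**Proposition 1.** *Let Assumption 1 hold with $E[K^2]<\infty$, and let $\hat\alpha$ satisfy (1) and (2). Let $p_n=(1+h_n/\sqrt n)p$ be densities with $h_n\to h$ in $L^2(p)$. Then, under $P_n$, $\sqrt n(\hat\alpha-\alpha(p_n))$ converges in distribution to $N(0,\Sigma)$, where $\Sigma:=E[\phi_1\phi_1^T]+E[\phi_2\phi_2^T]$.*

*Proof.* The map $(\alpha,k)\mapsto E[(1+k)u(Z;\alpha)]$ is $C^1$ near $(\alpha_0,0)$ in $\mathbb R^d\times L^2(p)$, so the implicit function theorem again gives (5). Replace the coefficient $1/\sqrt{n'}$ of each $\phi_2(x_j')$ in $S_n$ by $\sqrt{r/n}$, absorbing the $o_P(1)$ difference into $R_n$. Since $E[L_n^2]=(1+E[h_n^2]/n)^{n+n'}$ is bounded, (6) also holds.

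For a centered real $v\in L^2(p)$, dominated convergence gives $n(E[e^{iv/\sqrt n}]-1)\to-\frac12E[v^2]$ and $\sqrt n(e^{iv/\sqrt n}-1)\to iv$ in $L^2(p)$. As $E[h_n]=0$, it follows that

$$E_n\big[e^{iv/\sqrt n}\big]=1+\frac1n\Big(iE[hv]-\tfrac12E[v^2]+o(1)\Big).$$

Multiply $n$ such factors with $v=t^T\phi_1$ and $n'$ with $v=\sqrt r\,t^T\phi_2$. By (2), we obtain $E_n[e^{it^TS_n}]\to\exp(it^Tb-\frac12t^T\Sigma t)$. Lévy's continuity theorem and (4) finish the proof. $\square$

## 4 Construction of Estimating Equations

The DRESS type system of [K, Eq. (16)] is

$$\begin{aligned}
&\sum_{i=1}^n u(z_i;\alpha)\,f\big(w(x_i;\eta,\eta')\big)=0,\\
&\sum_{i=1}^n\mu_\eta(x_i,y_i;\eta)+\sum_{j=1}^{n'}\mu_\eta(x'_j;\eta)=0,\\
&\sum_{i=1}^n\mu'_\eta(x_i,y_i;\eta')+\sum_{j=1}^{n'}\mu'_\eta(x'_j;\eta')=0.
\end{aligned}\tag{9}$$

Each of $\mu_\eta$ and $\mu_\eta'$ has a labeled and an unlabeled component. A component may vanish, as in DRESS I, where $\eta$ is fitted to the labeled sample and $\eta'$ to the unlabeled one.

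**Assumption 2.** On an open ball about $\eta_0$, the function $g(x;\cdot)$ is positive and $C^1$, and $|s(x;\eta)|\le M(x)$ with $E[M^2]<\infty$. The function $f$ is measurable and differentiable at $1$, with $f(1)=f'(1)=1$.

The following Taylor expansion appears in the proof of [K, Theorem 13]. We prove it in full, including the existence of a root and the remainder bounds, which are omitted there.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Suppose that $\hat\eta\to\eta_0$ in probability and $\Delta:=\hat\eta'-\hat\eta=O_P(n^{-1/2})$. Then there is a consistent $\tilde\alpha$ that solves the first equation of (9) at $(\hat\eta,\hat\eta')$ with probability tending to one. Every such $\tilde\alpha$ satisfies*

$$\tilde\alpha-\alpha_0=\langle J^{-1}u\rangle+A\Delta+o_P(n^{-1/2}).$$

*Proof.* Choose constants $\rho_n\to0$ so slowly that $\sqrt n\rho_n\to\infty$ and, with probability tending to one, $\hat\eta$, $\hat\eta'$ and any given consistent root lie within $\rho_n$ of their limits. Put

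$$m_n(x):=\sup_{|\eta-\eta_0|\le\rho_n}|s(x;\eta)-s(x)|,\qquad k_n(z):=\sup_{|\alpha-\alpha_0|\le\rho_n}\|\dot u(z;\alpha)-\dot u(z)\|.$$

By dominated convergence and Markov's inequality, $\langle|u|m_n\rangle$ and $\langle k_n\rangle$ are $o_P(1)$.

Let $\ell_i:=\log w(x_i;\hat\eta,\hat\eta')$ and $W_i:=f(e^{\ell_i})$. By the mean value theorem, $\ell_i=s(x_i;\eta_i^*)^T\Delta$ for some $\eta_i^*$ between $\hat\eta$ and $\hat\eta'$. We have $\max_iM(x_i)=o_P(\sqrt n)$, because $nP(M>\epsilon\sqrt n)\to0$. Hence $\max_i|\ell_i|=o_P(1)$. Since $f(e^\ell)=1+\ell+o(\ell)$, we get, uniformly in $i$,

$$W_i=1+o_P(1),\qquad |W_i-1-s(x_i)^T\Delta|\le\big(m_n(x_i)+o_P(1)M(x_i)\big)|\Delta|.$$

The roots are the fixed points of $T(\alpha):=\alpha+J^{-1}n^{-1}\sum_iW_iu(z_i;\alpha)$. The bounds above and the law of large numbers give

$$T(\alpha_0)-\alpha_0=\langle J^{-1}u\rangle+A\Delta+o_P(n^{-1/2})=O_P(n^{-1/2})$$

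and, on the ball $|\alpha-\alpha_0|\le\rho_n$,

$$\|\dot T(\alpha)\|\le\|J^{-1}\|\Big(\max_i|W_i-1|\,\langle K\rangle+\langle k_n\rangle+\|\langle\dot u\rangle+J\|\Big)=o_P(1).$$

Thus, with probability tending to one, $T$ is a contraction of this ball into itself. Its unique fixed point $\tilde\alpha$ there satisfies $|\tilde\alpha-T(\alpha_0)|\le o_P(1)|\tilde\alpha-\alpha_0|$. This yields $\tilde\alpha-\alpha_0=O_P(n^{-1/2})$, and then the expansion. $\square$

Comparing Lemma 1 with (8), we need only make $A\Delta$ equal to $\langle a\rangle'-\langle a\rangle$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $(\phi_1,\phi_2)$ be the IF of an RAL estimator. Suppose that $\phi_2(X)$ lies in the range of $A$ almost surely, as it always does when $\operatorname{rank}A=d$. Put $\nu:=A^+\phi_2/\sqrt r$, where $A^+$ is the Moore–Penrose inverse, and take*

$$\begin{aligned}
\mu_\eta(x,y;\eta)&:=\eta_0+\nu(x)-\eta,&\qquad \mu_\eta(x';\eta)&:=0,\\
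\mu'_\eta(x,y;\eta')&:=0,& \mu'_\eta(x';\eta')&:=\eta_0+\nu(x')-\eta'.
\end{aligned}\tag{10}$$

*Then (9) has, with probability tending to one, a solution whose $\alpha$-component $\tilde\alpha$ is consistent. Every such $\tilde\alpha$ has IF $(\phi_1,\phi_2)$.*

*Proof.* The last two equations of (9) give $\hat\eta=\eta_0+\langle\nu\rangle$ and $\hat\eta'=\eta_0+\langle\nu\rangle'$. Both are $\eta_0+O_P(n^{-1/2})$, because $\nu$ is centered and square integrable. Since $A\nu=\phi_2/\sqrt r$, Lemma 1 and Theorem 1 give

$$\sqrt n(\tilde\alpha-\alpha_0)=\sqrt n\,\big\langle J^{-1}u-\phi_2/\sqrt r\big\rangle+\sqrt{n/r}\,\langle\phi_2\rangle'+o_P(1)=S_n+o_P(1).\qquad\square$$

As in [K], the function $u$ in (9) may be replaced by any $\mu_\alpha$ with the same supervised IF, provided it satisfies Assumption 1. Indeed, the expansion in Lemma 1 depends on $u$ only through $J^{-1}u(\cdot;\alpha_0)$.

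The statement of [K, Theorem 13] contains no condition on $A$. Its proof, however, applies [K, Theorem 12] to this matrix, and that theorem requires $d\le d'$ and full rank. Theorem 2 covers this case and also allows deficient rank. With no condition at all, the statement is false.

**Example.** Let $X$ and $Y$ be independent and uniform on $\{0,1\}$. Take $u=x(y-\alpha)$ and $f(w)=w$, and let $g$ be the Bernoulli model with logit parameter. Then $A=0$. The first equation of (9) is

$$w(1;\eta,\eta')\sum_{i=1}^n x_i(y_i-\alpha)=0,$$

whose solution is $\hat\alpha_{\rm sup}$ however $\eta$ and $\eta'$ are estimated.

Now take the estimator (8) with $a(x)=x-\frac12$. It is RAL by Proposition 1, which covers every LDGP on this finite space. Its difference from $\hat\alpha_{\rm sup}$ is not $o_P(n^{-1/2})$. Hence no choice of $\mu_\eta$ and $\mu_\eta'$ reproduces its IF.

## 5 Effective and Efficient Influence Functions

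The variance comparisons of [K, Theorems 14 and 15] follow by completing a square. Let $m(x):=E[J^{-1}u\,|\,X=x]$, and let $\Sigma_0:=J^{-1}E[uu^T]J^{-T}$ be the supervised asymptotic covariance.

**Corollary 1.** *Under Assumption 1, the asymptotic covariance $\Sigma$ of an RAL estimator with IF (7) satisfies $\Sigma\preceq\Sigma_0$ if and only if $E[ma^T+am^T]\succeq(1+r)E[aa^T]$. Among all pairs (7), $\Sigma$ is smallest exactly when $a=m/(1+r)$ almost surely.*

*Proof.* Put $e:=a-m/(1+r)$. Substituting (7) into $\Sigma$ and conditioning on $X$ gives

$$\Sigma=\Sigma_0-E[ma^T+am^T]+(1+r)E[aa^T]=\Sigma_0-\frac{E[mm^T]}{1+r}+(1+r)E[ee^T].\qquad\square$$

## 6 Conclusion

Under Assumption 1, the form of a semi-supervised influence function follows from the fact that the mean of the limit distribution does not change when one set receives slightly more probability. Under Assumption 2 and the range condition, two sample means turn that influence function into a DRESS type estimating equation. As in [K], the construction is made at a fixed distribution $p$: the function $\nu$ depends on $p$, and we do not address its estimation.
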